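\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\KS}{\mathsf{KS}}
\newcommand{\mx}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{label=(\alph*)}

\title[Sharp limits for empirical tilting]{Sharp limits for weighted empirical approximations of tilted distributions without tail regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that an exponentially tilted distribution is approximated by reweighting samples of the untilted one. Under regularity assumptions on the tail, Iyer et al.\ found that the number of samples $N(\theta)$ needed for a tilt $\theta$ is polynomial for bounded distributions and super-polynomial for unbounded ones. We find the exact dichotomy for all distributions with finite exponential moments. The tilted statistic is bounded above if and only if $\int_1^\infty\theta^{-2}\log N(\theta)\,d\theta<\infty$, and every growth rate of $N$ occurs. An increasing sequence of tilts $\theta_n$ can be followed accurately for some unbounded distribution if and only if $\sum 1/(n\theta_n)=\infty$. We also show that the second moment criterion of Iyer et al.\ characterizes accuracy precisely when the distribution is doubling at a finite endpoint. For all other distributions, no criterion of that form exists.
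\end{abstract}

\maketitle

\section{INTRODUCTION}

Exponential tilting moves the mass of a distribution towards large values of a chosen statistic. It is a basic tool in rare event simulation, and it is used in finance and climate modelling to impose moment constraints. When the base distribution is known only through samples, the natural approximation of its tilt is the self-normalized importance sampler. How many samples does this approximation need as the tilt grows?

Iyer et al.\ \cite{Iyer} give two answers. The first is a criterion. If the distribution is regularly varying at a finite endpoint, then the sampler is accurate exactly when $M_\theta/n\to0$, where $M_\theta$ is the second moment of the normalized weight \cite[Theorem 6]{Iyer}. They also give a multivariate version \cite[Theorem 10]{Iyer}. The second is a dichotomy. The quantity $M_\theta$ grows polynomially for these bounded distributions, and super-polynomially for densities asymptotic to $Le^{-K\|x\|^\alpha}$ \cite[Theorems 4, 8 and 11]{Iyer}. In this article we remove the regularity assumptions and replace both answers by necessary and sufficient conditions.

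Much is known about importance sampling for a given pair of measures. Second moment bounds are surveyed in \cite{APSS}. Chatterjee and Diaconis \cite{CD} showed that the logarithm of the required sample size is close to the relative entropy, provided that the log-weight is concentrated. C\'erou, H\'eas and Rousset \cite{CHR} discuss these bounds in terms of R\'enyi entropies. Recently, Block and Shetty \cite{BS} described the cost of estimating a normalizing constant through the tail of the weight under the target. Beh, Flayac, Morio and Simatos \cite[Theorem 1]{BFMS} proved that this estimate is consistent if and only if the weight is $o(n)$ in probability under the target. We use bounds of this kind as our starting point (Lemmas~\ref{lem:basic} and \ref{lem:quant}). Our subject is how the sample size can vary along a family of tilts, and which properties of the base distribution govern it.

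Earlier answers to that question assume regular tails. The Gaussian threshold is the freezing point of the random energy model \cite{Derrida}. Ben Arous, Bogachev and Molchanov \cite{BBM} found the threshold for the normalizing sum when the logarithm of the tail is regularly varying. Their class already contains bounded distributions with a super-polynomial threshold. The sequel \cite{Mandal} to \cite{Iyer} studies Wasserstein bounds and minimaxity for a fixed tilt.

We now fix the setting. Let $X$ have law $P$ on $\R^d$, let $g:\R^d\to\R^d$ be measurable, let $u$ be a unit vector, and put $Y=u^Tg(X)$. Our only standing assumption is that
\[
\Lambda(\theta)=\log\E[e^{\theta Y}]<\infty\qquad\text{for all }\theta>0.
\]
The weight is $W_\theta=e^{\theta Y-\Lambda(\theta)}$ and the tilted law is $dP_\theta=W_\theta\,dP$. Given independent copies $X_1,\dots,X_n$ of $X$, the estimator is the random measure
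\[
R_{n,\theta}=\frac{\sum_{i=1}^ne^{\theta Y_i}\delta_{X_i}}{\sum_{i=1}^ne^{\theta Y_i}} .
\]
Let $\mathcal A$ consist of the lower orthants and the sublevel sets $\{x:u^Tg(x)\le y\}$, and put $\KS(\mu,\nu)=\sup_{A\in\mathcal A}|\mu(A)-\nu(A)|$. For $d=1$, $u=1$ and increasing $g$, this is the usual Kolmogorov--Smirnov distance. In general it compares the distribution functions of both $X$ and $Y$, and our lower bounds use the latter. The error and the sample complexity are
\[
\Delta_n(\theta)=\E[\KS(R_{n,\theta},P_\theta)],\qquad
N_\eps(\theta)=\min\{n\ge1:\Delta_n(\theta)\le\eps\}.
\]
We say that tilting is \emph{accurate} along $\theta_n$ if $\Delta_n(\theta_n)\to0$. We shall compare $N_\eps$ with the second moment and the relative entropy,
\[
M_\theta=\E[W_\theta^2],\qquad D(\theta)=\E[W_\theta\log W_\theta]=\theta\Lambda'(\theta)-\Lambda(\theta).
\]

We establish the following.
\begin{enumerate}
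\item For every distribution, $N_\eps(\theta)$ equals $e^{D(\theta)}$ up to constants and an arbitrarily small relative change in $\theta$. If $Y$ has no atoms, no other estimator is accurate for larger tilts.
\item $Y$ is bounded above if and only if $\int_1^\infty\theta^{-2}\log N_\eps(\theta)\,d\theta<\infty$. Every nondecreasing growth rate occurs, and we identify the distributions of polynomial cost.
\item The tilts that are feasible for some unbounded distribution are described by an exact series test.
\item A criterion of the form $m(\theta_n)/n\to0$ characterizes accuracy if and only if $Y$ is doubling at a finite endpoint. One can then take $m(\theta)=M_\theta$, and for atomless $Y$ the error is of order $\min\{1,\sqrt{M_\theta/n}\}$ for all $n$ and $\theta$.
\item On every convex body we find the order of the error in every direction. A single sample of size $O(r^d)$ serves all tilts of norm at most $r$.
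\end{enumerate}

Point (a) is treated in Section~\ref{sec:gen}. Our main results are (b) and (c), in Section~\ref{sec:dich}, and (d), in Section~\ref{sec:doub}. Point (e) is treated in Section~\ref{sec:conv}. The proofs for these four sections are in Appendices~\ref{app:a}--\ref{app:d}, in the same order.

\textbf{Notation}: We write $\mx\in(-\infty,\infty]$ for the essential supremum of $Y$. When $\mx<\infty$ we put $G(t)=P(Y\ge\mx-t)$ for $t>0$. Expectation under $P_\theta$ is denoted by $\E_\theta$, and Lebesgue measure by $|\cdot|$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. One-dimensional examples have $Y=X$.

\section{TILTING AN ARBITRARY DISTRIBUTION}\label{sec:gen}

In this section we estimate $N_\eps(\theta)$ with constants that do not depend on the distribution. No concentration of the log-weight is assumed.

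\begin{theorem}\label{thm:gen}
Let $\eps,\delta\in(0,1)$. The following hold with constants depending only on $\eps$, $\delta$ and $d$.
\begin{enumerate}
\item For all $\theta>0$,
\[
c\,e^{D((1-\delta)\theta)}\le N_\eps(\theta)\le C\,e^{D((1+\delta)\theta)}.
\]
\item For all $\theta>0$, we have $cM_{\theta/2}\le N_\eps(\theta)\le CM_\theta$.
\item There is a set $\mathcal E\subset(0,\infty)$ with $\int_{\mathcal E}d\theta/\theta\le1/\log2$ such that, for $\theta\notin\mathcal E$,
\[
|\log N_\eps(\theta)-D(\theta)|\le C\sqrt{D(\theta)+2}\,\log(D(\theta)+2).
\]
\end{enumerate}
In each case $\Delta_n(\theta)\le\eps$ for every $n$ above the stated upper bound on $N_\eps(\theta)$.
\end{theorem}

Part (b) is a converse, valid for all distributions, to the sufficient condition of \cite[Theorem 2]{Iyer}. The factor $1/2$ cannot be increased. Indeed, a Poisson variable of mean one has $D(\theta)=(\theta-1)e^\theta+1$ and $\log M_{a\theta}=(e^{a\theta}-1)^2$. So part (a) gives $N_\eps(\theta)=o(M_{a\theta})$ for every $a>1/2$.

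For a standard normal variable, $D(\theta)=\theta^2/2$ and $M_\theta=e^{\theta^2}$. Along $\theta_n=\sqrt{a\log n}$, the error therefore tends to $0$ if $a<2$ and to $1$ if $a>2$, in agreement with \cite{BBM,CD,Derrida}. For $1<a<2$, tilting is accurate although $M_{\theta_n}/n\to\infty$. Thus the collapse onto the sample maximum stated in \cite[Theorem 13]{Iyer} needs a different hypothesis. Section~\ref{sec:doub} shows that the second moment criterion fails to be necessary for every unbounded $Y$.

These limits apply to all estimators, even those that know $P$ to within a factor of two. Let
\[
\Delta_n^*(\theta)=\inf_{\hat\mu}\ \sup_{P':\ 1/2\le dP'/dP\le2}\ \E_{P'}[\KS(\hat\mu,P'_\theta)],
\]
where $\hat\mu$ ranges over all estimators based on $n$ samples from $P'$.

\begin{proposition}\label{prop:minimax}
Suppose that $Y$ has no atoms. Then $\Delta_n^*(\theta_n)\to0$ if and only if $\Delta_n(\theta_n)\to0$. For $\eps<1/16$, Theorem~\ref{thm:gen} remains true with $\Delta^*_n$ in place of $\Delta_n$.
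\end{proposition}

We outline the proof of Theorem~\ref{thm:gen}. Truncation places $N_\eps$ between two quantiles of the weight, and Markov's inequality bounds these by R\'enyi divergences. These steps are standard. We then use the identity behind the Herbst argument \cite[Section 6.1]{BLM},
\begin{equation}\label{eq:herbst}
\frac{\Lambda(b)}b-\frac{\Lambda(a)}a=\int_a^b\frac{D(s)}{s^2}\,ds .
\end{equation}
It shows that each R\'enyi divergence is an average of the nondecreasing function $D$. Part (c) adapts Rosenbloom's proof of Wiman's inequality for entire functions \cite{Rosenbloom}.

\section{TILTING IN THE BOUNDED AND UNBOUNDED SETTINGS}\label{sec:dich}

In this section we determine how the sample complexity separates bounded from unbounded distributions.

\begin{theorem}\label{thm:dich}
Fix $\eps\in(0,1)$.
\begin{enumerate}
\item We have $\mx<\infty$ if and only if
\[
\int_1^\infty\frac{\log N_\eps(\theta)}{\theta^2}\,d\theta<\infty .
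\]
\item If $\mx<\infty$, then
\[
\limsup_{\theta\to\infty}\frac{\log N_\eps(\theta)}{\log\theta}=\limsup_{t\downarrow0}\frac{\log G(t)}{\log t}.
\]
\end{enumerate}
In particular, $N_\eps$ grows at most polynomially if and only if $\mx<\infty$ and $G(t)\ge t^a$ for some $a$ and all small $t$.
\end{theorem}

The next result shows that there is no further restriction on the rate of growth.

\begin{theorem}\label{thm:real}
Let $H:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is a real random variable with a density and a nondecreasing hazard rate such that, for all $\eps\in(0,1)$, $\delta\in(0,1/2]$ and $\theta\ge2$,
\[
cH((1-\delta)\theta)\le N_\eps(\theta)\le CH((1+\delta)\theta).
\]
The constants depend only on $\eps$ and $\delta$.
\end{theorem}

For example, Theorems~\ref{thm:dich} and \ref{thm:real} give a bounded variable with $\log N_\eps(\theta)\sim\theta/\log^2\theta$, and an unbounded one with $\log N_\eps(\theta)\sim\theta/\log\theta$. So the boundary between the two classes lies just below exponential growth.

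The integral cannot be replaced by a pointwise condition. Let $a_1=1$ and $a_{k+1}=2\exp(e^{a_k})$, and put $H=e^{a_k}$ on $[a_k,a_{k+1})$. Then $\int_1^\infty\theta^{-2}\log H(\theta)\,d\theta=\infty$, so the resulting variable is unbounded. Yet $N_\eps(\theta)\le C\log\theta$ at each of the tilts $\theta=a_{k+1}/2$.

We can also state the dichotomy for sequences of tilts, which is the form used in \cite{Iyer}. The lower logarithmic density of $\mathcal S\subset\mathbb N$ is $\liminf_{x\to\infty}(\log x)^{-1}\sum_{n\in\mathcal S,\,n<x}1/n$.

\begin{theorem}\label{thm:series}
Let $\theta_n>0$ be nondecreasing and tend to infinity.
\begin{enumerate}
\item If $\sum_n1/(n\theta_n)<\infty$, then $\limsup_n\Delta_n(\theta_n)=1$ for every distribution with $\mx=\infty$. In fact, for each $\eps\in(0,1)$, the set $\{n:\Delta_n(\theta_n)\le\eps\}$ has lower logarithmic density zero.
\item If $\sum_n1/(n\theta_n)=\infty$, then for each $\gamma\in(0,1)$ there is a real random variable with $\mx=\infty$ and $\Delta_n(\theta_n)\le Cn^{-(1-\gamma)/2}$ for all $n$.
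\end{enumerate}
\end{theorem}

Thus some unbounded distribution can be tilted by $\log n\log\log n$ at nearly the parametric rate. At the tilt $\log n\,(\log\log n)^{1.01}$, every unbounded distribution has error tending to $1$ along a subsequence.

The idea is as follows. Letting $b\to\infty$ in \eqref{eq:herbst} expresses $\mx$ as an integral of $D(s)/s^2$, and Theorem~\ref{thm:gen}(a) transfers this to $\log N_\eps$. For the constructions, we use that a tilt by $\theta$ concentrates where the hazard rate crosses $\theta$. Prescribing the hazard rate therefore prescribes the sample complexity.

\section{TILTING IN THE DOUBLING REGIME}\label{sec:doub}

In this section we find all distributions that obey the criterion of \cite{Iyer}. We allow an arbitrary function in place of $M_\theta$.

\begin{definition}
A function $m:(0,\infty)\to[1,\infty)$ is a \emph{threshold} if, for every sequence $\theta_n\to\infty$, we have $\Delta_n(\theta_n)\to0$ if and only if $m(\theta_n)/n\to0$.
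\end{definition}

\begin{theorem}\label{thm:doub}
The following are equivalent.
\begin{enumerate}
\item $\mx<\infty$, and there is $\kappa<\infty$ such that $G(2t)\le\kappa G(t)$ for all $t>0$.
\item $M_\theta$ is a threshold.
\item A threshold exists.
\end{enumerate}
If $Y$ has no atoms, they are also equivalent to
\begin{enumerate}[start=4]
\item $\Delta_n(\theta)\asymp\min\{1,\sqrt{M_\theta/n}\}$ for all $n\ge1$ and $\theta>0$.
\end{enumerate}
Under (a), we have $M_\theta\asymp1/G(1/\theta)$, and $\Delta_n(\theta_n)\to1$ whenever $M_{\theta_n}/n\to\infty$. The implied constants depend only on $\kappa$ and $d$.
\end{theorem}

The Weibull regime of \cite{Iyer}, in which $G$ is regularly varying with positive index, satisfies (a). So do slowly varying $G$, distributions with an atom at $\mx$, and the Cantor distribution. Even in the Weibull regime, (d) adds to \cite{Iyer} a lower bound on the rate that is uniform in the tilt.

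Condition (a) is known as dominated variation, and the Laplace transform estimate behind $M_\theta\asymp1/G(1/\theta)$ is classical \cite[Section 2.10]{BGT}. The main point is that (c) implies (a). If a threshold exists, then two upper quantiles of $Y$ under $P_\theta$ stay within $O(1/\theta)$ of each other. A continuity argument shows that these quantiles then move by only $O(1/\theta)$ when $\theta$ is multiplied by a fixed constant. Summing a geometric series gives a finite endpoint, and doubling follows.

\section{TILTING ON CONVEX BODIES}\label{sec:conv}

In this section $g(x)=x$, and $X$ takes values in a compact convex set $\mathcal K\subset\R^d$ with nonempty interior. We assume that $X$ has a density $f$ with $0<f_0\le f\le f_1<\infty$ on $\mathcal K$. We index the tilt by the vector $v=\theta u$ and enlarge $\mathcal A$ to contain all half-spaces. The earlier results remain valid for this class. Define the cap
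\[
\Gamma_v=\Big\{x\in\mathcal K:\ v^Tx\ge\max_{z\in\mathcal K}v^Tz-1\Big\}.
\]

\begin{theorem}\label{thm:conv}
The following hold with constants depending only on $\mathcal K$, $f_0$ and $f_1$.
\begin{enumerate}
\item For all $n\ge1$ and $v\ne0$, we have $\Delta_n(v)\asymp\min\{1,(n|\Gamma_v|)^{-1/2}\}$.
\item For all $n\ge1$ and $r\ge1$,
\[
\E\Big[\sup_{\|v\|\le r}\KS(R_{n,v},P_v)\Big]\le C\sqrt{r^d/n}.
\]
\end{enumerate}
\end{theorem}

For a ball, $|\Gamma_v|\asymp\|v\|^{-(d+1)/2}$ when $\|v\|\ge1$. So the uniform distribution and the truncated normal distribution on a ball have threshold $\|v\|^{(d+1)/2}$. These two examples fall outside the assumptions of \cite[Section 5]{Iyer} and are left open there.

For a polytope, $|\Gamma_{ru}|\asymp r^{-d}$ in any direction $u$ with a unique maximizer. So part (b) is sharp for $n\ge r^d$. In this case, treating all tilts at once costs only a constant factor more than treating one.

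\section{CONCLUSION}

We have determined when the cost of empirical tilting is polynomial, how it detects boundedness, and when it is described by a single threshold. None of these results assumes a regular tail. We have not treated moment generating functions that blow up at a finite tilt, nor the limit laws of the estimator in the critical regime.

\appendix

\section{Proofs for Section~\ref{sec:gen}}\label{app:a}

We use one result from empirical process theory \cite[Theorems 2.6.7 and 2.14.1]{VW}. If $\mathcal F$ is a pointwise measurable VC-subgraph class with measurable envelope $F$, then
\begin{equation}\label{eq:vc}
\E\sup_{h\in\mathcal F}\Big|\frac1n\sum_{i=1}^nh(X_i)-\E[h(X)]\Big|\le C\sqrt{\frac{\E[F(X)^2]}n},
\end{equation}
where $C$ depends only on the VC dimension. For a fixed $h\ge0$, the subgraph of $h\1_A$ is
\begin{equation}\label{eq:subgraph}
\{(x,t):t<0\}\cup\big(\{(x,t):t<h(x)\}\cap(A\times\R)\big).
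\end{equation}
So $\{h\1_A:A\in\mathcal A\}$ has VC dimension at most that of $\mathcal A$, which is bounded in terms of $d$. All classes used below are pointwise measurable, by approximation with rational parameters. The only other property of $\mathcal A$ that we use is that it contains the sublevel sets of $Y$.

The next two lemmas are versions, for the $\KS$ distance, of the truncation bounds in \cite{BFMS,BS,CD}.

\begin{lemma}\label{lem:basic}
There is $C=C(d)$ such that, for all $n\ge1$, $\theta,t>0$ and $y\in\R$,
\begin{equation}\label{eq:basic}
P_\theta(Y\ge y)\big(1-P(Y\ge y)\big)^n\le\Delta_n(\theta)\le4P_\theta(W_\theta>t)+C\sqrt{t/n}.
\end{equation}
Moreover, $\Delta_n(\theta)\le C\sqrt{M_\theta/n}$.
\end{lemma}

\begin{proof}
If all $Y_i<y$, then $R_{n,\theta}(Y<y)=1$. The set $\{Y<y\}$ is an increasing limit of sets in $\mathcal A$. So on this event $\KS(R_{n,\theta},P_\theta)\ge P_\theta(Y\ge y)$, which proves the lower bound.

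Let $\nu=n^{-1}\sum_iW_\theta(X_i)\delta_{X_i}$. Then $R_{n,\theta}(A)-\nu(A)=R_{n,\theta}(A)(1-\nu(\R^d))$. Since $\R^d$ is an increasing limit of sets in $\mathcal A$,
\begin{equation}\label{eq:unnorm}
\KS(R_{n,\theta},P_\theta)\le2\sup_{A\in\mathcal A}|\nu(A)-P_\theta(A)|.
\end{equation}
Applying \eqref{eq:vc} with envelope $W_\theta$ proves the last assertion.

For the upper bound in \eqref{eq:basic}, split the weight at $t$. The part $W_\theta\1_{W_\theta>t}$ contributes at most $2P_\theta(W_\theta>t)$ to the expected supremum. The part $W_\theta\1_{W_\theta\le t}$ has second moment at most $t$, and we apply \eqref{eq:vc} to it.
\end{proof}

For $p\in(0,1)$ define the upper quantiles
\[
q_p(\theta)=\min\{y:P_\theta(Y>y)\le p\},\qquad w_p(\theta)=e^{\theta q_p(\theta)-\Lambda(\theta)}.
\]
They are nonincreasing in $p$, and $P_\theta(W_\theta>w_p)\le p\le P_\theta(W_\theta\ge w_p)$. Also $w_p\ge\E[W_\theta\1_{W_\theta\le w_p}]\ge1-p$.

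\begin{lemma}\label{lem:quant}
For all $n$, $\theta$ and $p$,
\begin{equation}\label{eq:quant}
p\Big(1-\frac n{w_p(\theta)}\Big)\le p\Big(1-\frac1{w_p(\theta)}\Big)_+^n\le\Delta_n(\theta)\le4p+C\sqrt{\frac{w_p(\theta)}n}.
\end{equation}
Consequently:
\begin{enumerate}
\item $c\,w_{(1+\eps)/2}(\theta)\le N_\eps(\theta)\le C\,w_{\eps/8}(\theta)$, with constants depending only on $\eps$ and $d$. Every $n$ above the upper bound has $\Delta_n(\theta)\le\eps$.
\item $\Delta_n(\theta_n)\to0$ if and only if $w_p(\theta_n)/n\to0$ for every $p\in(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $y=q_p$ and $t=w_p$ in \eqref{eq:basic}. Markov's inequality gives $P(Y\ge q_p)\le1/w_p$. With Bernoulli's inequality, this proves \eqref{eq:quant}.

For (a), use $p=(1+\eps)/2$ on the left and $p=\eps/8$ on the right. Rounding is harmless because $w_{\eps/8}\ge7/8$.

For (b), sufficiency follows from the upper bound. If $w_p(\theta_n)\ge an$ infinitely often for some $a>0$, then the lower bound gives $\limsup\Delta_n(\theta_n)\ge pe^{-1/a}$.
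\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
The function $\Lambda$ is smooth on $(0,\infty)$, with $(\Lambda/\theta)'=D/\theta^2$ and $D'=\theta\Lambda''\ge0$. So \eqref{eq:herbst} holds, and $D$ is nondecreasing. It is nonnegative by Jensen's inequality. For positive $\lambda\ne1$, define
\[
\rho_\lambda=\frac{\log\E[W_\theta^\lambda]}{\lambda-1}
=\frac{\Lambda(\lambda\theta)-\lambda\Lambda(\theta)}{\lambda-1}
=\frac{\int_\theta^{\lambda\theta}D(s)s^{-2}\,ds}{\int_\theta^{\lambda\theta}s^{-2}\,ds}.
\]
Thus $\rho_\lambda$ lies between $D(\theta)$ and $D(\lambda\theta)$. Also $e^{\rho_2}=M_\theta$ and $e^{\rho_{1/2}}=M_{\theta/2}$.

Markov's inequality under $P_\theta$ gives $p\le w_p^{-\delta}\E_\theta[W_\theta^\delta]$ and $1-p\le w_p^\delta\,\E_\theta[W_\theta^{-\delta}]$. That is,
\[
(1-p)^{1/\delta}e^{\rho_{1-\delta}}\le w_p(\theta)\le p^{-1/\delta}e^{\rho_{1+\delta}}.
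\]
With Lemma~\ref{lem:quant}(a), this proves part (a). The upper bound also holds for $\delta=1$, so
\begin{equation}\label{eq:wM}
(1-p)^2M_{\theta/2}\le w_p(\theta)\le M_\theta/p .
\end{equation}
This proves part (b).

Under $P_\theta$, the variable $\log W_\theta$ has mean $D(\theta)$ and variance $\theta^2\Lambda''(\theta)=\theta D'(\theta)$. Chebyshev's inequality gives
\[
|\log w_p(\theta)-D(\theta)|\le\sqrt{\theta D'(\theta)/\min\{p,1-p\}}.
\]
Let $\psi(x)=(x+2)\log^2(x+2)$ and $\mathcal E=\{\theta:\theta D'(\theta)>\psi(D(\theta))\}$. Then
\[
\int_{\mathcal E}\frac{d\theta}\theta\le\int_0^\infty\frac{D'(\theta)}{\psi(D(\theta))}\,d\theta\le\int_0^\infty\frac{dx}{\psi(x)}=\frac1{\log2}.
\]
Part (c) follows from Lemma~\ref{lem:quant}(a), since $\psi\ge\psi(0)>0$ absorbs the additive constants.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
We claim that
\begin{equation}\label{eq:minimax}
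\frac{p(1-p)}4e^{-n/w_p(\theta)}\le\Delta_n^*(\theta)\le16p+C\sqrt{w_p(\theta)/n}.
\end{equation}
If $1/2\le dP'/dP\le2$, then the weight of $P'$ satisfies $W'_\theta\le2W_\theta$, and $P'_\theta\le4P_\theta$. Applying Lemma~\ref{lem:basic} to $P'$ with $t=2w_p$ gives the upper bound.

For the lower bound we use Le Cam's two-point method. Let $B=\{Y>q_p\}$. Then $P(B)\le1/w_p$, and $P_\theta(B)=p$ because $Y$ has no atoms. Take $dP'=(1+\1_B)\,dP/(1+P(B))$. We have $P'_\theta(B)=2p/(1+p)$, so $\KS(P_\theta,P'_\theta)\ge p(1-p)/2$. Both $P^{\otimes n}$ and $(P')^{\otimes n}$ dominate $e^{-n/w_p}P^{\otimes n}$. By the triangle inequality, the risks of any estimator at $P$ and $P'$ add up to at least $e^{-n/w_p}p(1-p)/2$. This proves \eqref{eq:minimax}.

It follows that $\Delta_n^*$ obeys the criterion of Lemma~\ref{lem:quant}(b). For $\eps<1/16$, it also follows that the corresponding sample complexity lies between $cw_{1/2}$ and $Cw_{\eps/32}$. The proof of Theorem~\ref{thm:gen} needs nothing more.
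\end{proof}

\section{Proofs for Section~\ref{sec:dich}}\label{app:b}

Since $\Lambda(b)/b=\log\|e^Y\|_{L^b(P)}\to\mx$ as $b\to\infty$, the identity \eqref{eq:herbst} gives
\begin{equation}\label{eq:sumrule}
\int_\theta^\infty\frac{D(s)}{s^2}\,ds=\mx-\frac{\Lambda(\theta)}\theta .
\end{equation}
When $\mx<\infty$, put $L(\theta)=\E[e^{-\theta(\mx-Y)}]$. For all $t>0$ we then have
\begin{equation}\label{eq:L}
W_\theta\le\frac1{L(\theta)}\ \text{ a.s.},\qquad e^{-\theta t}G(t)\le L(\theta)\le G(t)+e^{-\theta t}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Each $\Delta_n$ is continuous, so $N_\eps$ is measurable. Theorem~\ref{thm:gen}(a) gives
\begin{equation}\label{eq:half}
D(\theta/2)-C\le\log N_\eps(\theta)\le D(3\theta/2)+C.
\end{equation}
Part (a) follows from \eqref{eq:sumrule}.

For part (b), Theorem~\ref{thm:gen}(b) and \eqref{eq:L} give
\[
N_\eps(\theta)\le CM_\theta\le C/L(\theta)\le Ce/G(1/\theta).
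\]
This proves one inequality. Conversely, suppose that $N_\eps(\theta)\le\theta^a$ for all large $\theta$. By \eqref{eq:half}, $D(s)\le a\log s+O(1)$ as $s\to\infty$. Then \eqref{eq:sumrule} yields
\[
-\log L(\theta)=\theta\int_\theta^\infty\frac{D(s)}{s^2}\,ds\le a\log\theta+O(1).
\]
Taking $\theta=t^{-1}\log^2t$ in \eqref{eq:L}, we get $G(t)\ge c\theta^{-a}-e^{-\log^2t}=t^{a+o(1)}$ as $t\downarrow0$.
\end{proof}

The remaining constructions have a common form. Let $\tau:[0,\infty)\to(0,\infty)$ be nondecreasing and tend to infinity. Let $S$ be exponential with mean one, and set
\begin{equation}\label{eq:Q}
Y=X=Q(S),\qquad Q(s)=\int_0^s\frac{dr}{\tau(r)}.
\end{equation}
The hazard rate of $X$ is $\tau\circ Q^{-1}$, which is nondecreasing. Since $Q(s)=o(s)$, all exponential moments are finite. We have $W_\theta=\omega(S)$, where $\omega(s)=e^{\theta Q(s)-\Lambda(\theta)}$ is increasing. As $\omega(s)P(S\ge s)\le\E[\omega(S)]=1$,
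\begin{equation}\label{eq:omega}
\omega(s)\le e^s .
\end{equation}
Under $P_\theta$, the variable $S$ has density $\phi(s)=\omega(s)e^{-s}$, and $(\log\phi)'=\theta/\tau-1$ almost everywhere.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Use \eqref{eq:Q} with $\tau(s)=\inf\{z\ge1:\log H(z)>s\}$. Put $s_\pm=\log H((1\pm\delta)\theta)$.

For $s\ge s_+$ we have $\tau(s)\ge(1+\delta)\theta$, so $(\log\phi)'\le-\delta/2$. Hence $\phi(s+x)\le e^{-\delta x/2}\phi(s)$ for $s\ge s_+$ and $x>0$. Integrating and using \eqref{eq:omega},
\[
P_\theta(W_\theta>e^{s_++x})\le P_\theta(S>s_++x)\le e^{-\delta x/2}.
\]
Choose $x$ with $e^{-\delta x/2}=\eps/8$. Then $w_{\eps/8}\le e^{s_++x}$, and Lemma~\ref{lem:quant}(a) gives the upper bound.

For $s<s_-$ we have $\tau(s)\le(1-\delta)\theta$, so $(\log\phi)'\ge\delta$. Hence $\phi(s)\le e^{-\delta x}\phi(s+x)$ for $0\le s<s_--x$, and $P_\theta(S<s_--x)\le e^{-\delta x}$. Put $p=(1+\eps)/2$ and choose $x$ with $e^{-\delta x}=1-p$. If $s_-\le x$, the lower bound holds because $N_\eps\ge1$. Otherwise, \eqref{eq:basic} with $y=Q(s_--x)$ gives $\Delta_n(\theta)\ge p(1-ne^{x-s_-})$. Therefore $N_\eps(\theta)\ge(1-\eps/p)e^{s_--x}$.
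\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
For part (a), let $\mx=\infty$, and suppose that $\mathcal S=\{n:\Delta_n(\theta_n)\le\eps\}$ has positive lower logarithmic density. Then there are $a,b>0$ such that $\sum_{n\in\mathcal S,\,n<x}1/n\ge a\log x-b$ for all $x>0$.

By \eqref{eq:half}, each $n\in\mathcal S$ satisfies $\log n\ge D(\theta_n/2)-C$. Since $D$ is nondecreasing, $n\in\mathcal S$ and $\log n<D(s)-C$ together imply $\theta_n<2s$. Tonelli's theorem and \eqref{eq:sumrule} now give
\[
\sum_{n\in\mathcal S}\frac2{n\theta_n}
=\int_0^\infty\Big(\sum_{n\in\mathcal S,\ \theta_n<2s}\frac1n\Big)\frac{ds}{s^2}
\ge\int_1^\infty\frac{a(D(s)-C)-b}{s^2}\,ds=\infty .
\]
This contradicts the hypothesis.

For part (b), use \eqref{eq:Q} with $\tau(s)=4\theta_{\lceil e^{s/\gamma}\rceil}$. Then
\[
\mx=\int_0^\infty\frac{ds}{\tau(s)}=\frac\gamma4\sum_{n\ge2}\frac1{\theta_n}\log\frac n{n-1}=\infty .
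\]
Take $\theta=\theta_n$ and $s_0=\gamma\log n$. For $s\ge s_0$ we have $\tau(s)\ge4\theta_n$, so \eqref{eq:omega} gives $\omega(s)\le e^{s_0+(s-s_0)/4}$. Consequently,
\[
M_{\theta_n}=\int_0^\infty\omega(s)^2e^{-s}\,ds\le\int_0^{s_0}e^s\,ds+e^{s_0}\int_0^\infty e^{-x/2}\,dx\le3n^\gamma .
\]
The last assertion of Lemma~\ref{lem:basic} completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:doub}}\label{app:c}

We prove Theorem~\ref{thm:doub}. It is immediate that (d) implies (b), and that (b) implies (c).

\subsection{Consequences of doubling}

Assume (a). Since $L(\theta)=\int_0^\infty G(s/\theta)e^{-s}\,ds$, we have $L(2\theta)\le L(\theta)\le\kappa L(2\theta)$. As $M_\theta=L(2\theta)/L(\theta)^2$, it follows from this and \eqref{eq:L} that
\begin{equation}\label{eq:doub}
\frac1{\kappa L(\theta)}\le M_\theta\le\frac1{L(\theta)},\qquad W_\theta\le\kappa M_\theta,\qquad M_{\theta/2}\ge\frac{M_\theta}{\kappa^2}.
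\end{equation}
Iterating (a) gives $G(s/\theta)\le\kappa(1+s)^{\log_2\kappa}G(1/\theta)$. So $L(\theta)\le CG(1/\theta)$, while $L(\theta)\ge G(1/\theta)/e$ by \eqref{eq:L}. Hence $M_\theta\asymp1/G(1/\theta)$.

By \eqref{eq:wM} and \eqref{eq:doub},
\begin{equation}\label{eq:wdoub}
(1-p)^2\kappa^{-2}M_\theta\le w_p(\theta)\le M_\theta/p .
\end{equation}
Lemma~\ref{lem:quant}(b) now proves (b). If $M_{\theta_n}/n\to\infty$, then \eqref{eq:quant} gives $\liminf\Delta_n(\theta_n)\ge p$ for every $p<1$. So $\Delta_n(\theta_n)\to1$.

Next suppose that $Y$ has no atoms. The upper bound in (d) is in Lemma~\ref{lem:basic}. If $M_\theta\ge8\kappa^2n$, then \eqref{eq:quant} and \eqref{eq:wdoub} with $p=1/2$ give $\Delta_n(\theta)\ge1/4$.

If instead $M_\theta<8\kappa^2n$, let $A=\{Y\le q_{1/2}(\theta)\}$, so that $P_\theta(A)=1/2$. Put
\[
T=\sum_{i=1}^nW_\theta(X_i)\big(\1_A(X_i)-\tfrac12\big),\qquad\sigma^2=\E[T^2]=nM_\theta/4 .
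\]
The summands are independent, centered and bounded by $\kappa M_\theta/2$. Therefore
\[
\E[T^4]\le3\sigma^4+(\kappa M_\theta/2)^2\sigma^2\le(3+8\kappa^4)\sigma^4 .
\]
Let $a=1/(8(3+8\kappa^4))$. By the Paley--Zygmund inequality, $T^2\ge\sigma^2/2$ with probability at least $2a$. By Markov's inequality, $\sum_iW_\theta(X_i)>n/a$ with probability at most $a$. So, with probability at least $a$,
\[
|R_{n,\theta}(A)-P_\theta(A)|=\frac{|T|}{\sum_iW_\theta(X_i)}\ge a\sqrt{\frac{M_\theta}{8n}}.
\]
This proves (d).

\subsection{A threshold forces doubling}

Let $m$ be a threshold. We prove (a) in three steps.

\emph{Step 1: two quantiles stay close.}
Choose $\theta_n^0\to\infty$ so slowly that $M_{\theta_n^0}/n\to0$. Tilting is accurate along this sequence, so $m(\theta_n^0)/n\to0$. Given strictly increasing integers $n_k$ and tilts $s_k\to\infty$, replace $\theta^0_{n_k}$ by $s_k$ for each $k$. Lemma~\ref{lem:quant}(b), applied to the new sequence, shows that
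\begin{equation}\label{eq:subseq}
m(s_k)/n_k\to0\quad\Longleftrightarrow\quad w_p(s_k)/n_k\to0\ \text{ for every }p.
\end{equation}
In the two applications below $n_k\to\infty$, and we pass to a subsequence on which $n_k$ is strictly increasing.

First, $\limsup_{\theta\to\infty}w_\eta(\theta)/m(\theta)<\infty$ for every $\eta\in(0,1)$. Otherwise, take $s_k\to\infty$ along which the ratio tends to infinity. Then $n_k=\lceil w_\eta(s_k)\rceil$ contradicts \eqref{eq:subseq}.

Second, $\limsup_{\theta\to\infty}m(\theta)/w_p(\theta)<\infty$ for some $p\in(0,1)$. Otherwise, for each $k\ge2$ there is $s_k\ge k$ with $m(s_k)\ge k\,w_{1/k}(s_k)\ge k/2$. Take $n_k=\lceil m(s_k)\rceil$. For each $p$ we have $w_p(s_k)/n_k\le1/k$ once $k\ge1/p$. But $m(s_k)/n_k\to1$, which contradicts \eqref{eq:subseq}.

Fix such a $p$ and let $\eta=p^2/12$. Then $w_\eta/w_p=e^{\theta(q_\eta-q_p)}$ is bounded for large $\theta$. So there are $K,\theta_0>0$ such that
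\begin{equation}\label{eq:close}
q_\eta(\theta)\le q_p(\theta)+K/\theta\qquad(\theta\ge\theta_0).
\end{equation}

\emph{Step 2: the quantiles move slowly.}
Let $\lambda=1+1/(2K)$. We claim that
\begin{equation}\label{eq:slow}
q_p(\lambda\theta)\le q_p(\theta)+K/\theta\qquad(\theta\ge\theta_0).
\end{equation}
Write $y=q_p(\theta)$ and $b=K/\theta$, and let
\[
I=\{y\le Y\le y+b\},\qquad J=\{y+b<Y\le y+2b\}.
\]
By \eqref{eq:close}, $P_\theta(Y>y+b)\le\eta$. Hence $P_\theta(J)\le\eta$ and $P_\theta(I)\ge p-\eta$.

If \eqref{eq:slow} fails, then $P_{\lambda\theta}(Y>y+b)>p$. This probability is continuous in the tilt, so $P_s(Y>y+b)=p$ for some $s\in(\theta,\lambda\theta)$. Thus $q_p(s)\le y+b$, and \eqref{eq:close} gives $q_\eta(s)\le y+2b$. It follows that $P_s(J)\ge p-\eta$.

The density $dP_s/dP_\theta$ is proportional to $e^{(s-\theta)Y}$. On $I\cup J$ it varies by a factor of at most $e^{2b(s-\theta)}\le e$. Therefore
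\[
p-\eta\le\frac{P_s(J)}{P_s(I)}\le e\,\frac{P_\theta(J)}{P_\theta(I)}\le\frac{e\eta}{p-\eta}.
\]
This is impossible, since $(p-\eta)^2\ge p^2/4>e\eta$. So \eqref{eq:slow} holds.

\emph{Step 3: the endpoint is finite and $G$ is doubling.}
Put $K'=K\sum_{j\ge0}\lambda^{-j}$. Iterating \eqref{eq:slow} gives $q_p(\lambda^k\theta)\le q_p(\theta)+K'/\theta$ for all $k$. For each $y<\mx$, we have $P_s(Y\le y)\le e^{sy-\Lambda(s)}\to0$ as $s\to\infty$. So $q_p(s)\to\mx$, and letting $k\to\infty$ gives
\[
\mx\le q_p(\theta)+K'/\theta<\infty\qquad(\theta\ge\theta_0).
\]
Using \eqref{eq:L} twice,
\[
p\le P_\theta(Y\ge\mx-K'/\theta)\le\frac{G(K'/\theta)}{L(\theta)}\le e^{2K'}\frac{G(K'/\theta)}{G(2K'/\theta)}.
\]
This bounds $G(2t)/G(t)$ for $t\le K'/\theta_0$. For larger $t$ the ratio is at most $1/G(K'/\theta_0)<\infty$. Thus (a) holds, and Theorem~\ref{thm:doub} is proved.\qed

\section{Proofs for Section~\ref{sec:conv}}\label{app:d}

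\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $x_v$ maximize $v^Tx$ over $\mathcal K$. The homothety with center $x_v$ and ratio $1/2$ maps the cap of depth $2t$ in direction $v$ into the cap of depth $t$. Hence $G(2t)\le\kappa G(t)$ in every direction, with $\kappa=2^df_1/f_0$. Since $G(1/\|v\|)=P(\Gamma_v)\asymp|\Gamma_v|$, part (a) follows from Theorem~\ref{thm:doub}.

For part (b), let $F(x)=\sup_{\|v\|\le r}W_v(x)$ for $x\in\mathcal K$. Exponentials of affine functions form a VC-subgraph class, and pairwise intersections of sets from two VC classes form a VC class \cite[Lemmas 2.6.15, 2.6.17 and 2.6.18]{VW}. By \eqref{eq:subgraph}, the class $\{W_v\1_A:\|v\|\le r,\ A\in\mathcal A\}$ is VC-subgraph, with dimension bounded in terms of $d$. By \eqref{eq:vc} and \eqref{eq:unnorm}, it suffices to show that $\E[F(X)^2]\le Cr^d$.

Fix $v$ with $\|v\|\le r$, and consider the symmetric convex set
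\[
\Sigma_v=\{\xi\in\R^d:\ |\xi^T(x-x')|\le\tfrac12\ \text{ for all }x,x'\in\Gamma_v\}.
\]
We need two facts about it. First, $\Gamma_v$ contains the image of $\mathcal K$ under the homothety with center $x_v$ and ratio $\min\{1,1/(r\operatorname{diam}\mathcal K)\}$. So $\Gamma_v$ contains a ball of radius $c/r$. Hence $v+\Sigma_v$ lies in a ball $B$ of radius $Cr$ about the origin, which does not depend on $v$.

Second, John's theorem gives a centered ellipsoid $E$ and a point $x_0$ with $x_0+E\subset\Gamma_v\subset x_0+dE$. So $\Sigma_v$ contains $(4d)^{-1}E^\circ$, where $E^\circ$ is the polar ellipsoid. The product $|E||E^\circ|$ depends only on $d$. Also, $W_v\le e/P(\Gamma_v)$ on $\mathcal K$ by \eqref{eq:L}. Therefore
\begin{equation}\label{eq:polar}
|\Sigma_v|\ge c/|\Gamma_v|\ge c\,W_v(x)\qquad(x\in\mathcal K).
\end{equation}

Put $z(x)=v^T(x_v-x)\ge0$. For $x\in\mathcal K$, the point $x_v+(x-x_v)/(1+z(x))$ lies in $\Gamma_v$. Hence $\xi^T(x-x_v)\le(1+z(x))/2$ for $\xi\in\Sigma_v$. Since $L(\theta/2)\le\kappa L(\theta)$,
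\[
\E_v\big[e^{\xi^T(X-x_v)}\big]\le\sqrt e\,\frac{\E[e^{-z(X)/2}]}{\E[e^{-z(X)}]}\le\sqrt e\,\kappa .
\]
It follows that
\[
W_{v+\xi}(x)=\frac{W_v(x)e^{\xi^T(x-x_v)}}{\E_v[e^{\xi^T(X-x_v)}]}\ge c\,W_v(x)e^{\xi^T(x-x_v)} .
\]
By symmetry, the average of the last exponential over $\xi\in\Sigma_v$ is at least one. Integrating over $\Sigma_v$ and using \eqref{eq:polar}, we obtain
\[
\int_BW_\zeta(x)\,d\zeta\ge c\,|\Sigma_v|\,W_v(x)\ge c\,W_v(x)^2 .
\]
The left side does not depend on $v$, so it is at least $cF(x)^2$. Finally, $\E[W_\zeta(X)]=1$ for every $\zeta$. Taking expectations gives $\E[F(X)^2]\le C|B|\le Cr^d$.
\end{proof}

\end{document}
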